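# Lexicographic POMDPs with Logarithmic Slack Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic Value Iteration (LVI) keeps each objective of a Lexicographic POMDP (LPOMDP) within its slack at every belief, at the price of a horizon factor $1/(1-\gamma)$. We show that randomized replanning replaces this factor with a logarithm. For two objectives, we construct one randomized policy with memory that has two guarantees after every history. Its expected loss on the first objective is at most $(1+\ln(D/\epsilon))\theta$. On the second, it is within $\epsilon$ of every policy whose expected loss on the first never exceeds $\theta$. Here $D\geqslant\epsilon$ bounds the range of the second objective's values.

For $k$ objectives the logarithms add, and the guarantee for an objective applies wherever the higher-priority constraints are jointly feasible. The LVI slack bound is a special case. As $\gamma\to1$, the logarithm is optimal in the worst case, including its leading constant, and policies lacking either randomization or memory need a factor of order $D/\epsilon$. For two objectives and a fixed number of states, a point-based variant attains the bound up to any additive error, in time polynomial in the input size, the horizon, and the inverse errors.

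## 1 Introduction

Planning problems in driving, robot navigation, and energy management often have several objectives with a clear order of importance. Lexicographic MDPs [Wray *et al.*, 2015] and LPOMDPs [Wray and Zilberstein, 2015] express this order and give each objective a *slack* $\delta_i$, the value that may be sacrificed for later objectives. The main guarantee of Wray and Zilberstein concerns LVI. If every action with a one-step loss above $\eta_i=(1-\gamma)\delta_i$ is removed, then the final policy is within $\delta_i$ of the restricted optimum of objective $i$, at every belief. The same conversion appears in later work on more general preference structures [Wray *et al.*, 2022]. It is safe, but it may remove an action that needs only a tiny part of the slack.

Other approaches use the whole slack and optimize from one starting point. This has been done for lexicographic models through constrained MDPs [Pineda *et al.*, 2015] and heuristic search [Miura *et al.*, 2022]. The models closest to ours impose a constraint after every history, namely planning with participation constraints [Zhang *et al.*, 2022] and subprocess-constrained MDPs [Gan and Mandal, 2026]. Both measure optimality at the initial state only. A constrained optimal plan need not remain optimal later [Haviv, 1996], and seeking optimality in all states can destabilize dynamic programming [Lee *et al.*, 2021]. Bellman's principle can be restored by changing the constraint as the history unfolds [Chong *et al.*, 2012; Ho *et al.*, 2024]. We keep the constraint of the competing policies fixed and ask how much extra slack one policy needs to match them everywhere. We are not aware of an earlier answer.

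Consider a semi-autonomous car that may lose $\theta$ minutes in order to use safer roads. If it commits to a plan, it may later have to ignore an excellent detour because its slack is spent. If it replans with fresh slack at every intersection, it may lose $\theta$ minutes again and again. We want a policy that always stays within $\epsilon$ of the safety of a fresh plan, while its expected remaining delay is at most $\kappa\theta$. We call $\kappa$ the *inflation*. LVI gives $\kappa=1/(1-\gamma)$, and a weighted sum of the rewards gives $\kappa=D/\epsilon$, where $D$ is the range of the safety values.

Our main contribution is Lexicographic Randomized Replanning (LRR), which gives $\kappa=1+\ln(D/\epsilon)$. For $\gamma=0.999$ and $\epsilon=D/100$, the three factors are 1000, 100, and about 5.6. The horizon enters the new factor only through $D$, and hence at most logarithmically. We prove the bound for any number of objectives, in a form that contains the LVI bound. From the third objective on, it is informative only at beliefs where the earlier constraints can be met together. We also analyze a point-based variant for two objectives and prove the lower bounds in Table 1.

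| Policies | Sufficient inflation | Worst-case lower bound |
|---|---|---|
| Deterministic, any memory | $\min\{H,D/\epsilon\}$ | $(1-1/e)\min\{H,L\}$ |
| Randomized, stationary | $\min\{H,D/\epsilon\}$ | $L$, for some $\gamma<1$ |
| Randomized, with memory | $1+\Lambda$ | $\Lambda-\ln\Lambda-2$, for $\gamma$ near 1 |

Table 1: Inflation for two objectives against deterministic competitors. Here $H=1/(1-\gamma)$, $L=\lceil D/\epsilon\rceil-1$, and $\Lambda=\ln(D/\epsilon)\geqslant2$.

Section 2 defines the model and the benchmark values. Section 3 describes LRR and its point-based variant, and Section 4 proves their slack bounds. Section 5 constructs the domains behind the lower bounds. Section 6 discusses what remains open.

## 2 Problem Definition

We use the model of Wray and Zilberstein [2015].

**Definition 1.** An **LPOMDP** is a tuple $\langle S,A,\Omega,T,O,\mathbf R,\delta\rangle$, where:

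- $S$, $A$, and $\Omega$ are finite sets of states, actions, and observations, with $n=|S|$;
- $T(s,a,s')$ and $O(a,s',\omega)$ are the transition and observation probabilities;
- $\mathbf R=[R_1,\dots,R_k]^T$ lists $k\geqslant2$ reward functions in decreasing priority;
- $\delta=\langle\delta_1,\dots,\delta_k\rangle$ lists their nonnegative slacks.

Let $\gamma\in(0,1)$ be the discount factor and $H=1/(1-\gamma)$. For a belief $b\in\triangle^n$, write $r_i(b,a)=\sum_sb(s)R_i(s,a)$, and let $b_{a\omega}$ be the updated belief.

Policies may randomize and use memory. A *stationary* policy depends only on the current belief. A *history* $h$ records the initial belief and all actions, observations, and coin flips before the current step. We consider only histories of positive probability. The current belief is $b_h$, and $V_i^\pi(h)$ is the expected discounted reward from the current step on, given $h$. In particular, it averages over the coin flips of the current step.

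Let $D_i>0$ be any upper bound on $V_i^\pi(b)-V_i^\sigma(b)$ over all beliefs and pairs of policies. This difference never exceeds $H(R_i^{max}-R_i^{min})$.

The benchmark $V_i^\eta$ of LVI is the optimal value of objective $i$ using only actions with $V_j^\eta(b)-Q_j^\eta(b,a)\leqslant\eta_j$ for all $j<i$. We generalize it by giving each objective $j<k$ both a one-step slack $\eta_j\geqslant0$ and a *budget* $\theta_j\geqslant0$ that can be spent all at once. Set $\eta_k=\theta_k=0$. Carrying a budget or promised value in the state is a standard device [Abreu *et al.*, 1990; Chen and Blankenship, 2004].

**Definition 2.** The **benchmarks** $U_1,\dots,U_k$ are defined in order. At level $i$:

- A *budget vector* is a point of $X_i=\prod_{j<i}[0,\theta_j]$. The full budget is $\theta^i=(\theta_1,\dots,\theta_{i-1})$.
- A *move* $u$ consists of a distribution $q$ over actions and a next budget $x_{a\omega}\in X_i$ for every $a$ and $\omega$. Its expected rewards at $b$ are $r_j(b,u)$. We write $\mathbb E_u$ for the expectation over the next pair $(b',x')=(b_{a\omega},x_{a\omega})$, ignoring outcomes of probability zero.
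- The move is *legal* at $(b,x)$ if, for every $j<i$, the value $U_j(b)$ is finite and
$$U_j(b)-x_j\leqslant\eta_j+r_j(b,u)+\gamma\,\mathbb E_u\big[U_j(b')-x'_j\big].\tag{1}$$
- A *plan* from $(b,x)$ selects a legal move after every action-observation sequence that it reaches.
- $F_i(b,x)$ is the supremum of objective $i$ over these plans, or $-\infty$ if there are none. Finally, $U_i(b)=F_i(b,\theta^i)$.

In the *pure* variant, $q$ must be a point mass. In the *mixed* variant it is arbitrary. Our results hold for both variants unless we name one.

Thus $U_1$ is the unconstrained optimum. Proposition 1 will identify two extreme cases. With $\theta=0$, the pure benchmarks are those of LVI. With $\eta=0$, the benchmark $U_i$ is the best value among all policies that stay within $\theta_j$ of $U_j$ after every history, for each $j<i$. For $i\geqslant3$ these requirements can conflict, in which case $U_i(b)=-\infty$.

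**Definition 3.** Let $k=2$, $\eta_1=0$, $\theta_1=\theta>0$, and $D=D_2$. A policy $\pi$ has **inflation** $\kappa$ at tolerance $\epsilon$ if, from every initial belief and after every history,
$$U_1(b_h)-V_1^\pi(h)\leqslant\kappa\theta\qquad\text{and}\qquad U_2(b_h)-V_2^\pi(h)\leqslant\epsilon .$$

Existing methods give two baselines. First, a deterministic policy whose loss never exceeds $\theta$ uses only actions with one-step loss at most $\theta$. LVI with one-step slack $\theta$ therefore has inflation $H$ in the pure variant. Second, let $\pi$ be optimal at every belief for the reward $\epsilon R_1+\theta R_2$. Comparing it with an $R_1$-optimal policy gives $U_1-V_1^\pi\leqslant\theta D/\epsilon$. Comparing it with the policies that define $U_2$ gives $U_2-V_2^\pi\leqslant\epsilon$. So it has inflation $D/\epsilon$.

## 3 Solving LPOMDPs by Replanning

We first describe the method in terms of exact value functions, as in the analysis of LVI. We then give a finite point-based version.

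### 3.1 Lexicographic Randomized Replanning

The agent follows an optimal plan and tracks its budget. It occasionally *refills* the budget, which replaces the plan with one that is optimal at the current belief. The refill probability must account for the benefit of later refills.

Choose tolerances $0<\epsilon_i\leqslant D_i$ for $i\geqslant2$, and set $\epsilon_1=0$. The *level* $d(b)$ of a belief is the largest $i$ with $U_i(b)$ finite. Proposition 1 shows that $d(b)\geqslant2$, and that an optimal move $u_i(b,x)$ exists whenever $F_i(b,x)$ is finite.

Fix a level $d$, and abbreviate $F=F_d$ and $\epsilon=\epsilon_d$. Let $Z_d$ contain the pairs $y=(b,x)$ with $d(b)=d$ and $F(y)$ finite. A refill changes $y$ to $\bar y=(b,\theta^d)$. Let $P$ be the transition kernel of the moves $u_d$, restricted to $Z_d$. Its rows may sum to less than one, because a move can lead to a higher level. We define
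$$g(y)=F(\bar y)-F(y),\qquad M(y)=\max\{C(y),\,g(y)-\epsilon\},\tag{2}$$
where $C$ solves
$$C=\gamma P\max\{C,\,g-\epsilon\}.\tag{3}$$
Thus $g$ is the gain from replanning now, and $M$ is the value of optimally stopping the current plan with payoff $g-\epsilon$, that is, its Snell envelope [Snell, 1952]. The refill probability is
$$p(y)=\frac{M(y)-C(y)}{M(y)-C(y)+C(\bar y)+\epsilon}.\tag{4}$$

LRR starts with the full budget of the initial belief's level and repeats three steps:

1. At $y\in Z_d$, replace $y$ by $\bar y$ with probability $p(y)$.
2. Play the move $u_d$ of the resulting pair, then update the belief and the budget.
3. If the new belief has a higher level, switch to the full budget of that level. We call this a *forced* refill.

With two objectives, the third step never applies and the only memory beyond the belief is one number.

### 3.2 Point-Based Variant

Let $k=2$, with rewards in $[0,1]$. Write $\eta=\eta_1$, $\theta=\theta_1$, and $\epsilon=\epsilon_2$, and assume $\eta,\theta,D_2\leqslant H$. For a target error $\xi\in(0,1)$, put $\zeta=\xi\epsilon/(16H^2)$.

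We use the grid interpolation of Lovejoy [1991], written as random rounding. Let $B_\rho$ contain the beliefs whose coordinates are multiples of $1/\rho$, for an integer $\rho$. To round $b$, draw $w$ uniformly from $[0,1)$ and replace each cumulative sum $c$ of its coordinates by $\lfloor\rho c+w\rfloor/\rho$. The result $\hat b\in B_\rho$ satisfies $\|\hat b-b\|_1\leqslant n/\rho$. Coupling through $w$ shows that the law of $\hat b$ is $2n\rho$-Lipschitz in $b$, in the $\ell_1$ norm. A table on $B_\rho$ is extended to all beliefs by averaging over $\hat b$.

Point-Based LRR runs three value iterations, each on its own grid.

**Stage 1.** Compute a table $\hat U$ with $|\hat U-U_1|\leqslant\zeta$.

**Stage 2.** Let $X\subseteq[0,\theta]$ be an evenly spaced set of $O(H/\zeta)$ points that contains $0$ and $\theta$ and has gaps at most $\zeta$. A *grid move* consists of a distribution over actions and, for each $(a,\omega)$, a distribution over next budgets in $X$. We replace Equation 1 with a penalty:
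$$\begin{aligned}
\nu_u(b,x)&=\max\big\{0,\ \hat U(b)-x-\eta-3\zeta-r_1(b,u)-\gamma\mathbb E_u[\hat U(b')-x']\big\},\\
J_u(b,x)&=r_2(b,u)-(H/\zeta)\,\nu_u(b,x)+\gamma\mathbb E_u[G(b',x')],\\
G(b,x)&=\max_uJ_u(b,x).
\end{aligned}\tag{5}$$
Each backup is a linear program in the variables $q(a)$ and $q(a)\Pr(x'|a,\omega)$. Compute a table $\hat G$ with $|\hat G-G|\leqslant\zeta$, on a grid so fine that rounding a belief changes every $J_u$ by at most $\zeta/2$. At each grid belief and budget, store a move that is greedy for $\hat G$.

**Stage 3.** Let $P$ be the kernel that rounds $b$, plays the move stored at $(\hat b,x)$, and updates the true belief. With this $P$ and $F=\hat G$, iterate Equation 3 from zero to obtain a table $C$ within $\zeta$ of its solution.

The policy starts with budget $\theta$, refills according to Equations 2 and 4, and moves according to $P$.

## 4 Theoretical Analysis

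Proposition 1 shows that LRR is well defined and identifies its benchmarks. Lemma 1 bounds the number of refills. Propositions 2 and 3 convert this into slack bounds for the two algorithms.

**Proposition 1 (Benchmarks; Convergence).**

(a) We have $F_i(b,x)\leqslant U_i(b)$, and $F_1,F_2$ are finite everywhere. Whenever $F_i(b,x)$ is finite, some legal move $u=u_i(b,x)$ satisfies $F_i(b,x)=r_i(b,u)+\gamma\mathbb E_u[F_i(b',x')]$.

(b) In the pure variant with $\theta=0$, we have $U_i=V_i^\eta$ for all $i$.

(c) If $\eta=0$, then $U_i(b)$ is the supremum of $V_i^\sigma(b)$ over policies $\sigma$ with $V_j^\sigma(h)\geqslant U_j(b_h)-\theta_j$ for all $h$ and all $j<i$. In the pure variant, $\sigma$ ranges over deterministic policies.

(d) At each level $d$, iteration of Equation 3 converges to its unique bounded solution, and $0\leqslant C\leqslant M\leqslant D_d-\epsilon_d$.

*Proof.* (a) Raising the initial budget keeps the first move of a plan legal. At level 2, an $R_1$-optimal action with zero next budgets is always legal.

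For the last claim, regard plans from $(b,x)$ as points in a countable product of compact sets of moves. A sequence reached by a limit of plans is reached by all but finitely many of those plans, and Equation 1 at that sequence is a closed condition. The set of plans is therefore compact. Discounted value is continuous on it, so an optimal plan exists. The continuations of this plan must also be optimal, since each can be replaced by any other plan from the same pair. Its first move has the required property.

(b) With zero budgets, and $U_j=V_j^\eta$ for $j<i$, Equation 1 reads $V_j^\eta(b)-Q_j^\eta(b,a)\leqslant\eta_j$. The claim follows by induction on $i$.

(c) Iterating Equation 1 along a plan gives $V_j(h)\geqslant U_j(b_h)-x_j\geqslant U_j(b_h)-\theta_j$. Conversely, let $\sigma$ satisfy the constraints. By averaging over past coin flips, we may assume that it depends only on actions and observations. Put $x_j(h)=U_j(b_h)-V_j^\sigma(h)\leqslant\theta_j$. By induction on the level, the continuation of $\sigma$ competes in the supremum for $U_j(b_h)$, so $x_j(h)\geqslant0$. These budgets satisfy Equation 1 with equality. Raising the initial one to $\theta^i$ gives a plan with the value of $\sigma$.

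(d) Both terms of $g(y)$ are values of policies at the same belief, so $g\leqslant D_d$. Equation 3 is a $\gamma$-contraction that preserves the set of functions with values in $[0,D_d-\epsilon_d]$. □

By (a), the move $u_d$ leads only to beliefs with $U_d$ finite. Hence the level never decreases under LRR.

We state the central estimate with error terms so that it also covers the point-based variant.

**Lemma 1 (Replanning Bound).** Let $P$ be a substochastic kernel with finitely supported rows on a set $Z$, and let $y\mapsto\bar y$ map $Z$ to itself. Let $r,F,C$ be bounded functions with $C\geqslant0$. For $\epsilon>0$, define $g,M,p$ by Equations 2 and 4. Suppose that, for some $\zeta_1,\zeta_2\geqslant0$,
$$F\leqslant r+\gamma PF+\zeta_1\qquad\text{and}\qquad|C-\gamma PM|\leqslant\zeta_2 .$$
Consider the process that, at each step, refills with probability $p$, collects $r$ at the resulting point, and moves by $P$, stopping with the missing probability. Its expected discounted reward $V$ and expected discounted number of refills $N$ satisfy
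$$V(y)\geqslant F(\bar y)-\epsilon-H(\zeta_1+\zeta_2),\qquad N(y)\leqslant\ln\Big(1+\frac{M(y)}\epsilon\Big)+\frac{H\zeta_2}{\epsilon}.$$

*Proof.* Fix $y$ and write $p=p(y)$. We first claim that
$$(1-p)(F+C)(y)+p\,(F+C)(\bar y)=(F+M)(y).\tag{6}$$
If $M(y)=C(y)$, then $p=0$ and this is immediate. Otherwise $M(y)=g(y)-\epsilon$, so the denominator in Equation 4 equals $(F+C)(\bar y)-(F+C)(y)$. This again gives Equation 6.

The hypotheses imply $F+C\leqslant r+\gamma P(F+M)+\zeta_1+\zeta_2$. Substituting this into Equation 6 and iterating yields $F+M\leqslant V+H(\zeta_1+\zeta_2)$. The first bound follows because $(F+M)(y)\geqslant F(\bar y)-\epsilon$.

For the second bound, put $\Phi=\ln(1+M/\epsilon)$ and $\Psi=\ln(1+C/\epsilon)$. We claim that
$$p+(1-p)\Psi(y)+p\,\Psi(\bar y)\leqslant\Phi(y).\tag{7}$$
Let $\alpha=\epsilon+C(y)$, $\beta=\epsilon+C(\bar y)$, $t=M(y)-C(y)$, and $\lambda=\ln(1+t/\alpha)$. Then $p=t/(t+\beta)$, and Equation 7 says that $p\,(1+\ln(\beta/\alpha))\leqslant\lambda$. Two uses of $\ln v\leqslant v-1$ give
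$$1+\ln\frac\beta\alpha=\lambda+1+\ln\frac{\beta}{\alpha+t}\leqslant\lambda+\frac\beta{\alpha+t},\qquad\frac t{\alpha+t}\leqslant\lambda .$$
Therefore
$$p\Big(1+\ln\frac\beta\alpha\Big)\leqslant\frac{t\lambda+\beta t/(\alpha+t)}{t+\beta}\leqslant\lambda ,$$
which proves Equation 7. Next, apply Jensen's inequality with the missing mass of $\gamma P$ placed at the value zero:
$$\gamma P\Phi\leqslant\ln(1+\gamma PM/\epsilon)\leqslant\Psi+\zeta_2/\epsilon .$$
Combined with Equation 7, this gives $p(y)+\gamma\mathbb E[\Phi(y')]\leqslant\Phi(y)+\zeta_2/\epsilon$, where $y'$ is the next point of the process and $\Phi$ is zero after stopping. Iterating and using $\Phi\geqslant0$ completes the proof. □

We can now prove the main result.

**Proposition 2 (LRR Slack Bound; Correctness).** Let $\pi$ be the LRR policy, and put
$$\kappa_i=\sum_{j>i}\Big(1+\ln\frac{D_j}{\epsilon_j}\Big).$$
From every initial belief, after every history $h$, and for every $i$ with $U_i(b_h)$ finite,
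$$U_i(b_h)-V_i^\pi(h)\leqslant\epsilon_i+\frac{\eta_i}{1-\gamma}+\kappa_i\theta_i .\tag{8}$$
The finiteness condition always holds for $i=1,2$.

*Proof.* Let $d=d(b_h)$, so that $i\leqslant d$. We count time from $h$.

*Case $i<d$.* At each level $j$, Lemma 1 applies on $Z_j$ with $\zeta_1=\zeta_2=0$ and
$$r(b,x)=r_j(b,u)+\gamma\mathbb E_u\big[F_j(b',x')\,\mathbf 1\{d(b')>j\}\big],\qquad u=u_j(b,x).\tag{9}$$
By Proposition 1(d), the expected discounted number of unforced refills at level $j$ is at most $\ln(D_j/\epsilon_j)$, from any point of $Z_j$. Each level above $d$ is entered at most once, which adds one forced refill. So the expected discounted number $N$ of all future refills satisfies
$$1+N\leqslant\sum_{j\geqslant d}\Big(1+\ln\frac{D_j}{\epsilon_j}\Big)\leqslant\kappa_i .$$

Let $x^0$ be the current budget. For $t\geqslant1$, let $x^t$ be the budget produced by move $u^{t-1}$, before any refill. Put $Y_t=U_i(b^t)-x_i^t$, and let $I_t$ indicate that $x^t$ is refilled before move $u^t$. A refill raises coordinate $i$ by at most $\theta_i$. Every future move is legal at a level above $i$, so Equation 1 gives
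$$\mathbb E[Y_t]\leqslant\mathbb E\big[\theta_iI_t+\eta_i+r_i(b^t,u^t)+\gamma Y_{t+1}\big].$$
Multiply by $\gamma^t$ and sum over $t$. Since $Y_t$ is bounded and $x_i^0\leqslant\theta_i$,
$$U_i(b_h)-V_i^\pi(h)\leqslant H\eta_i+\theta_i(1+N).\tag{10}$$
This is at most $H\eta_i+\kappa_i\theta_i$.

*Case $i=d$.* Let $\tau$ be the first time at which the level exceeds $d$. Lemma 1, with the reward in Equation 9, gives
$$\mathbb E\Big[\sum_{t<\tau}\gamma^tr_d(b^t,u^t)+\gamma^\tau F_d(b^\tau,x^\tau)\Big]\geqslant U_d(b_h)-\epsilon_d ,$$
where the last term is zero if $\tau=\infty$. At time $\tau$ the first case applies. The true continuation value is thus at least $U_d(b^\tau)-H\eta_d-\kappa_d\theta_d$. Since $U_d(b^\tau)\geqslant F_d(b^\tau,x^\tau)$, Equation 8 follows. □

The slack $\delta_i$ is met whenever the parameters make the right side of Equation 8 at most $\delta_i$. Three choices are of particular interest.

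- **No budgets.** In the pure variant with $\theta=0$, LRR never refills and is an LVI policy. Letting the tolerances tend to zero recovers Proposition 2 of Wray and Zilberstein [2015], for every $k$.
- **Two objectives.** Take $\eta_1=0$ and $\epsilon_2=\delta_2\in(0,D_2]$. Both slacks are then met against all policies whose first-objective loss never exceeds
$$\theta_1=\frac{\delta_1}{1+\ln(D_2/\delta_2)}.$$
The corresponding threshold for LVI is $(1-\gamma)\delta_1$.
- **A budget on objective $k-1$ only.** In the pure variant, $U_i=V_i^\eta$ for $i<k$, and $U_k\geqslant V_k^\eta$ because LVI's actions remain legal. All $k$ guarantees then apply at every belief.

Proposition 2 uses exact value functions. For two objectives, finite tables give nearly the same guarantee, even at beliefs outside the grids.

**Proposition 3 (Point-Based Slack Bound; Correctness).** Under the assumptions of Section 3.2, the Point-Based LRR policy $\pi$ satisfies, from every initial belief and after every history,
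$$U_1(b_h)-V_1^\pi(h)\leqslant H\eta+\Big(1+\ln\frac{D_2}\epsilon\Big)\theta+\xi,\qquad U_2(b_h)-V_2^\pi(h)\leqslant\epsilon+\xi .$$
For rational data and fixed $n$, its tables can be computed in time polynomial in the input length, $H$, $1/\epsilon$, and $1/\xi$.

*Proof.* *Accuracy.* Let $x^+$ denote $x$ rounded up to $X$. Rounding up the next budgets of $u_2(b,x)$ gives a grid move with zero penalty at $(b,x^+)$, because replacing $U_1$ by $\hat U$ costs at most $2\zeta$ in Equation 1 and rounding costs at most $\zeta$. Hence $\sup_{b,x}[F_2(b,x)-G(b,x^+)]$ is at most $\gamma$ times itself. It follows that
$$0\leqslant F_2\leqslant G\leqslant H\quad\text{on }\triangle^n\times X .$$

A move stored at $(\hat b,x)$ has $J_u(\hat b,x)\geqslant G(\hat b,x)-2\zeta$. Every move played at $(b,x)$ therefore has $J_u(b,x)\geqslant G(b,x)-3\zeta$. This has two consequences.

First, $(H/\zeta)\nu_u\leqslant H+3\zeta$, so $\nu_u\leqslant4\zeta$. The move thus satisfies Equation 1 with $\eta+9\zeta$ in place of $\eta$.

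Second, let $r$ be the expected second reward of the move played by $P$. Then $G\leqslant r+\gamma PG+3\zeta$, and so $\hat G\leqslant r+\gamma P\hat G+5\zeta$. In particular, $G(b,\theta)$ exceeds the value of some policy by at most $3H\zeta$. Also, $G(b,x)$ is at least the policy value $F_2(b,x)$. Therefore $g\leqslant D_2+5H\zeta$. All iterates of Stage 3, and hence $M$, take values in $[0,D_2+5H\zeta-\epsilon]$.

Apply Lemma 1 with $F=\hat G$, $\zeta_1=5\zeta$, and $\zeta_2=2\zeta$. It gives
$$V_2^\pi(h)\geqslant U_2(b_h)-\epsilon-8H\zeta,\qquad N\leqslant\ln(D_2/\epsilon)+7H\zeta/\epsilon .$$
The derivation of Equation 10 applies with $\eta+9\zeta$. It adds an error of at most $9H\zeta+7H^2\zeta/\epsilon\leqslant\xi$ on the first objective. Since $8H\zeta\leqslant\xi$ as well, both bounds hold.

*Running time.* Suppose a $\gamma$-contraction has a fixed point that is $K$-Lipschitz in the belief. Interpolation is nonexpansive and moves that fixed point by at most $Kn/\rho$. Interpolated iteration on $B_\rho$ therefore converges at rate $\gamma$ to within $HKn/\rho$ of it. Rounding the iterates down to polynomially many bits adds negligible error. As $|B_\rho|\leqslant(\rho+1)^n$, it suffices to bound the Lipschitz constants of the three fixed points, and of the functions $J_u$, by polynomials.

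For a function $f$ of the belief, let $\|f\|_*$ be the $\ell_1$ Lipschitz constant of its extension $\mu\mapsto\|\mu\|_1f(\mu/\|\mu\|_1)$ to nonnegative vectors. If $f$ also depends on a budget, take the maximum over $X$. We use three facts.

1. Taking pointwise suprema or uniform limits preserves a bound on $\|\cdot\|_*$.
2. The function $b\mapsto\sum_\omega\Pr(\omega|b,a)f_\omega(b_{a\omega})$ has norm at most $\max_\omega\|f_\omega\|_*$. Indeed, its extension is $\sum_\omega f_\omega(\mu T_{a\omega})$, where $T_{a\omega}(s,s')=T(s,a,s')O(a,s',\omega)$, and $\sum_\omega\|vT_{a\omega}\|_1\leqslant\|v\|_1$ for all $v$.
3. Averaging functions $f_{\hat b}$ over the rounding to $B_\rho$ gives norm at most $\max\|f_{\hat b}\|_*+4n\rho\max\|f_{\hat b}\|_\infty$. To see this, change the argument first and the weights second. Then use $\|\tilde\mu\|_1\|b-\tilde b\|_1\leqslant2\|\mu-\tilde\mu\|_1$, where $b,\tilde b$ are the normalizations of $\mu,\tilde\mu$.

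Facts 1 and 2 give $\|U_1\|_*\leqslant H$. Fact 3, applied to constants, then bounds $\|\hat U\|_*$ polynomially. The terms $r_2-(H/\zeta)\nu_u$ consequently have a common polynomial norm bound $K$, and value iteration gives $\|G\|_*,\|J_u\|_*\leqslant HK$. So Stage 2 needs only a polynomial resolution $\rho$, and $\|g-\epsilon\|_*$ is polynomial by Fact 3.

Finally, $|g|\leqslant3H$. The exact iterates of Equation 3 thus satisfy
$$\|C_{t+1}\|_*\leqslant\gamma\big(\max\{\|C_t\|_*,\|g-\epsilon\|_*\}+12n\rho H\big).$$
Their limit has norm at most $\|g-\epsilon\|_*+12n\rho H^2$. □

## 5 Worst-Case Domains

We now show that the logarithm is necessary, and that achieving it requires both randomization and memory. Throughout, $\eta=0$. All domains are fully observable, so we identify a state with its point belief. An episode ends in an absorbing state with zero rewards.

### 5.1 Diminishing Opportunities

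**Proposition 4 (Tightness).** Fix $i<k$ and budgets with $\theta_i>0$. For each $j>i$, fix $D_j,\delta_j>0$ with $\Lambda_j=\ln(D_j/\delta_j)\geqslant2$. For all $\gamma$ sufficiently close to 1, there is an LPOMDP with these range bounds and an initial state $s^0$ with the following property. Every policy with $U_j(b_h)-V_j^\pi(h)\leqslant\delta_j$ for all $h$ and all $j>i$ has
$$U_i(s^0)-V_i^\pi(s^0)\geqslant\theta_i\sum_{j>i}(\Lambda_j-\ln\Lambda_j-2).$$

*Proof.* The domain is a chain with one block for each $j=i+1,\dots,k$, in that order. For block $j$, put $\beta=1/\Lambda_j$ and $g_t=\beta D_j(1-\beta)^t$. Its states are $t=0,\dots,\ell$, where $\ell$ is the last index with $g_\ell\geqslant\delta_j$. Both actions advance along the chain. *Skip* has zero rewards. *Take* gives $-\theta_i$ on objective $i$, $g_t$ on objective $j$, and zero otherwise. The range bound holds since $\sum_tg_t\leqslant D_j$.

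From block $j$ onward, every objective before $j$ has nonpositive rewards, and skipping earns zero. By Proposition 1(c) and induction, all their benchmarks there are zero. Taking once and then always skipping meets their constraints, so $U_j\geqslant g_t$ at state $t$ of the block.

Let $p_t$ be the probability that $\pi$ takes at this state, and let $W_t=\sum_{t'=t}^{\ell}p_{t'}g_{t'}$. Averaging the hypothesis over histories, and noting that discounting only lowers these rewards, gives $W_t\geqslant g_t-\delta_j$. Since $1/g_t-1/g_{t-1}=\beta/g_t$, summation by parts yields
$$\sum_{t=0}^\ell p_t=\frac{W_0}{g_0}+\beta\sum_{t=1}^\ell\frac{W_t}{g_t}\geqslant\beta\sum_{t=0}^\ell\Big(1-\frac{\delta_j}{g_t}\Big)\geqslant\beta(\ell+1)-1 .$$
The last step uses $\delta_j/g_t\leqslant(1-\beta)^{\ell-t}$. From $g_{\ell+1}<\delta_j$ and $-\ln(1-\beta)\leqslant\beta/(1-\beta)$, we obtain
$$\beta(\ell+1)>(1-\beta)(\Lambda_j-\ln\Lambda_j)>\Lambda_j-\ln\Lambda_j-1 .$$
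Summing over blocks, the undiscounted loss on objective $i$ exceeds the claimed bound by a margin independent of $\pi$ and $\gamma$. The chain has a fixed finite length, so the bound survives discounting for $\gamma$ near 1. □

With $\epsilon_j=\delta_j/2$, Proposition 2 has $\kappa_i=\sum_{j>i}(\Lambda_j+1+\ln2)$. Its coefficient of $\theta_i$ is therefore optimal to first order as the $\Lambda_j$ grow.

### 5.2 Restricted Policies

For the remaining results, let $k=2$, $0<\epsilon<D$, and $L=\lceil D/\epsilon\rceil-1$. The first domain follows the familiar pattern of repeated small concessions [Akerlof, 1991].

**Proposition 5 (Necessity of Randomization).** For every $\gamma$, there is an LPOMDP with range bound $D$ in which every deterministic policy needs inflation at least $(1-1/e)\min\{H,L\}$ at tolerance $\epsilon$.

*Proof.* Use a chain of $L$ decision states. *Go* advances with rewards $(-\theta,D/L)$, and *stop* ends the episode with zero rewards. Going once and then stopping shows that $U_2\geqslant D/L>\epsilon$ at each decision state. A deterministic policy can therefore never stop at one. Its loss is $\theta H(1-\gamma^L)\geqslant\theta H(1-e^{-L/H})$, which implies the claim. □

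In particular, when $L\geqslant H$, LVI's horizon factor is optimal up to a constant among deterministic policies. The next result shows that, over all discount factors, stationary randomization gives essentially no improvement on a weighted sum.

**Proposition 6 (Necessity of Memory).** There are a discount factor $\gamma<1$ and an LPOMDP with range bound $D$ in which no stationary randomized policy has inflation $L$ at tolerance $\epsilon$.

*Proof.* Rescale so that $D=\theta=1$. We build a countable acyclic family of states. Each has a label $f_1$, and those called *free* also have a label $f_0$. Rewards not mentioned are zero.

- Two free *leaves* pay 0 and 1, respectively, on objective 2 and end the episode. Both labels equal the payment.
- For any states $s,s'$, a *chance* state moves to each with probability $1/2$. It is free if both are, and its labels are the averages of theirs.
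- For any free $s$, a *toll* state gives $-1$ on objective 1 and moves to $s$. It is not free, and has $f_1=f_0(s)$.
- For any free $s$ and any $s'$, a free *choice* state has one action leading to each. It has $f_0=f_0(s)$ and $f_1=f_1(s')$.

By induction, from any state some deterministic policy earns undiscounted expected payment $f_1$ with at most one toll on each path. From a free state, another earns $f_0$ with no toll. Thus $-1\leqslant U_1\leqslant0$ everywhere, and $U_1=0$ at free states. Proposition 1(c) also gives $U_2\geqslant\gamma^tf_1$ at a state of height $t$.

Suppose the proposition is false. For each $m\geqslant2$, the finite model of states of height at most $m$, with $\gamma=1-1/m$, then has a stationary policy of inflation $L$. Pass to a subsequence along which the action probabilities converge at every choice state. Let $W(s)$ and $Y(s)$ be the undiscounted expected payment and toll of the limiting policy. The values at a state are continuous in $\gamma$ and finitely many probabilities. Hence $W\geqslant f_1-\epsilon$ and $Y\leqslant L+1$ everywhere, and $Y\leqslant L$ at free states.

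Let $\mathcal A$ be the closure of the set of triples $(W,Y,f_0)$ of free states. Let $\mathcal B$ be the closure of the set of triples $(W,Y,f_1)$ of all states. Both are compact, and chance states make them convex. Leaves, toll states, and choice states give three properties, which pass to the closures by compactness:

(i) $(w,0,w)\in\mathcal A\cap\mathcal B$ for all $w\in[0,1]$.

(ii) $\mathcal A+(0,1,0)\subseteq\mathcal B$.

(iii) If $(\mathbf p,f)\in\mathcal A$ and $(\mathbf q,f')\in\mathcal B$, then some $\mathbf r$ on the segment $[\mathbf p,\mathbf q]$ has $(\mathbf r,f)\in\mathcal A$ and $(\mathbf r,f')\in\mathcal B$.

Define the concave functions
$$\psi(W,Y)=\max\{f:(W,Y,f)\in\mathcal B\},\qquad c_v(W)=\max\{Y:(W,Y,f)\in\mathcal A,\ f\geqslant v\},$$
the first on the projection of $\mathcal B$ and the second for $0\leqslant v\leqslant W\leqslant1$. We have $0\leqslant\psi\leqslant\min\{1,W+\epsilon\}$ and $0\leqslant c_v\leqslant L$. By (i), (ii), and convexity,
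$$\psi(W,Y)\text{ is defined and at least }v\quad\text{whenever }0\leqslant Y\leqslant c_v(W)+1.\tag{11}$$

Fix $v<1$ and let $c=c_v$, with right derivative $c'$. We claim that $\phi(W)=\psi(W,c(W))$ is nonincreasing on $(v,1)$. Take $W_1<W_2$ in this interval, close enough that
$$\Delta=(W_2-W_1)\big(c'(W_1)-c'(W_2)\big)<1 .$$
For $t\in(\Delta,1]$, put $\mathbf p=(W_1,c(W_1))$ and $\mathbf q=(W_2,c(W_2)+t)$. Concavity gives $c(W_2)\geqslant c(W_1)+(W_2-W_1)c'(W_2)$. So $\mathbf q$ lies strictly above the supporting line of slope $c'(W_1)$ at $\mathbf p$. The only point of $[\mathbf p,\mathbf q]$ on or below the graph of $c$ is therefore $\mathbf p$.

Apply (iii) with $f\geqslant v$ and $f'=\psi(\mathbf q)$. The point $\mathbf r$ lies on or below that graph, so $\mathbf r=\mathbf p$. Using the concavity of $\psi$ and Equation 11,
$$\phi(W_1)\geqslant\psi(\mathbf q)\geqslant(1-t)\phi(W_2)\geqslant\phi(W_2)-t .$$
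Hence $\phi(W_2)-\phi(W_1)\leqslant\Delta$. Sum this over a uniform partition of any $[W',W'']\subset(v,1)$. The total is at most the mesh times $c'(W')-c'(W'')$, which tends to zero as the partition is refined. This proves the claim.

Since $\phi(W)\leqslant W+\epsilon$ for $W$ arbitrarily near $v$, the claim gives $\phi\leqslant v+\epsilon$ on all of $(v,1)$. Applying Equation 11 to any $v'>v+\epsilon$, we conclude that
$$c_v(W)>c_{v'}(W)+1\qquad\text{for }v'<W<1 .$$
As $L\epsilon<1$, we can choose $\epsilon'>\epsilon$ and $W$ with $L\epsilon'<W<1$. Chaining the last inequality through $0,\epsilon',\dots,L\epsilon'$ gives $c_0(W)>L$, a contradiction. □

## 6 Conclusion

The horizon factor in the LVI slack bound can be replaced by a logarithm while keeping a guarantee after every history. LRR does so by replanning at random, with probabilities obtained from an optimal stopping problem. For two objectives and $\Lambda=\ln(D/\epsilon)\geqslant2$, the best inflation that can be guaranteed over all LPOMDPs and discount factors lies between $\Lambda-\ln\Lambda-2$ and $\Lambda+1$. Without randomization, or without memory, it is of order $e^\Lambda$.

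Three questions remain. The $\ln\Lambda$ gap between the bounds is unresolved. For three or more objectives, our construction relies on exact benchmarks, and it promises nothing for an objective at beliefs where the earlier constraints conflict. Finally, the point-based variant uses grids that are exponential in the number of states, and we have not evaluated it experimentally. A version based on sampled reachable beliefs would be needed for domains as large as semi-autonomous driving.

## References

[Abreu *et al.*, 1990] Dilip Abreu, David Pearce, and Ennio Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58(5):1041–1063, 1990.

[Akerlof, 1991] George A. Akerlof. Procrastination and obedience. *American Economic Review*, 81(2):1–19, 1991.

[Chen and Blankenship, 2004] Richard C. Chen and Gilmer L. Blankenship. Dynamic programming equations for discounted constrained stochastic control. *IEEE Transactions on Automatic Control*, 49(5):699–709, 2004.

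[Chong *et al.*, 2012] Edwin K. P. Chong, Scott A. Miller, and Jason Adaska. On Bellman's principle with inequality constraints. *Operations Research Letters*, 40(2):108–113, 2012.

[Gan and Mandal, 2026] Jiarui Gan and Debmalya Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.

[Haviv, 1996] Moshe Haviv. On constrained Markov decision processes. *Operations Research Letters*, 19(1):25–28, 1996.

[Ho *et al.*, 2024] Qi Heng Ho, Tyler Becker, Benjamin Kraske, Zakariya Laouar, Martin S. Feather, Federico Rossi, Morteza Lahijanian, and Zachary Sunberg. Recursively-constrained partially observable Markov decision processes. In *Proc. of UAI*, 2024. arXiv:2310.09688.

[Lee *et al.*, 2021] Jaeyoung Lee, Sean Sedwards, and Krzysztof Czarnecki. Recursive constraints to prevent instability in constrained reinforcement learning. In *Proc. of the Multi-Objective Decision Making Workshop*, 2021. arXiv:2201.07958.

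[Lovejoy, 1991] William S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39(1):162–175, 1991.

[Miura *et al.*, 2022] Shuwa Miura, Kyle Hollins Wray, and Shlomo Zilberstein. Heuristic search for SSPs with lexicographic preferences over multiple costs. In *Proc. of the Symposium on Combinatorial Search*, 2022.

[Pineda *et al.*, 2015] Luis Pineda, Kyle Hollins Wray, and Shlomo Zilberstein. Revisiting multi-objective MDPs with relaxed lexicographic preferences. In *AAAI Fall Symposium on Sequential Decision Making for Intelligent Agents*, 2015.

[Snell, 1952] J. Laurie Snell. Applications of martingale system theorems. *Transactions of the American Mathematical Society*, 73:293–312, 1952.

[Wray and Zilberstein, 2015] Kyle Hollins Wray and Shlomo Zilberstein. Multi-objective POMDPs with lexicographic reward preferences. In *Proc. of IJCAI*, pages 1719–1725, 2015.

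[Wray *et al.*, 2015] Kyle Hollins Wray, Shlomo Zilberstein, and Abdel-Illah Mouaddib. Multi-objective MDPs with conditional lexicographic reward preferences. In *Proc. of AAAI*, pages 3418–3424, 2015.

[Wray *et al.*, 2022] Kyle Hollins Wray, Stas Tiomkin, Mykel J. Kochenderfer, and Pieter Abbeel. Multi-objective policy gradients with topological constraints. arXiv:2209.07096, 2022.

[Zhang *et al.*, 2022] Hanrui Zhang, Yu Cheng, and Vincent Conitzer. Efficient algorithms for planning with participation constraints. In *Proc. of the ACM Conference on Economics and Computation*, 2022. arXiv:2205.07767.
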